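# The Approximability of Bayesian Active Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-effective active search asks for $T$ positive points in a pool of $n$, using as few labels as possible. The prior on the labels is accessed through an oracle for conditional probabilities. The best known lower bound on the approximation ratio of efficient policies is $\Omega(n^{0.16})$. We show that the optimal ratio is $\sqrt n$ up to logarithmic factors. A polynomial-time policy achieves $O(\sqrt{n/\log n})$, and every policy that makes polynomially many oracle calls has ratio $\Omega(\sqrt n/\log n)$. With $Q$ calls, the optimal ratio is $\sqrt{n/\log Q}$ up to a factor $\sqrt{\log n}$. For $T\le n^{1/2-\gamma}$ we determine it up to a constant, and the greedy policy is optimal among efficient policies. For the budgeted version of the problem, we raise the known $\Omega(\sqrt{\log n})$ lower bound to a nearly tight $\Omega(\sqrt n/\log n)$. All lower bounds are unconditional and allow exact answers for arbitrary conditioning sets.

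## 1 Introduction

In drug screening, materials design and fraud detection, a few valuable points lie in a large pool, and testing a point is expensive. A Bayesian model of the labels defines an optimal testing policy, but computing it takes a dynamic program of exponential size. This paper determines how much is lost by a policy that can only perform a limited amount of inference. We first review what is known.

**Active search.** Garnett et al. [1] formulated the *budgeted* problem, which is to find as many positives as possible with $B$ labels. They showed that a shorter lookahead can be arbitrarily worse than a longer one. Jiang et al. [2] considered policies that access the model through a conditional-probability oracle, with conditioning sets smaller than the budget. They proved that polynomial-time policies lose a factor $\Omega(\sqrt{\log n})$.

Jiang, Garnett and Moseley [3] studied the *cost-effective* problem, which is to find $T$ positives with as few labels as possible, and proved a lower bound of $\Omega(n^{0.16})$. To our knowledge these are the best lower bounds, and no matching guarantee is known for either problem.

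**Other related literature.** For $T=1$ the cost-effective problem is min-sum set cover, where greedy is a 4-approximation [4]. For a prior given as a list of scenarios, adaptive submodular ranking gives a ratio logarithmic in the length of the list [5]. That logarithm can be of order $n$ here. Guarantees from adaptive submodularity [6] require a condition that general priors violate.

Russo and Van Roy [7] bound the cost of exploration by the entropy of a learning target. Xu et al. [8] apply this argument to sampling without replacement by taking a fixed set of $T$ points as the target. We use their device in one of our upper bounds.

**Main contributions.** We settle the approximability of both problems up to logarithmic factors. The table gives the worst-case ratios for efficient policies.

| Problem | Previous lower bound | Our lower bound | Our upper bound |
|---|---|---|---|
| Cost-effective | $\Omega(n^{0.16})$ [3] | $\Omega(\sqrt n/\log n)$ | $O(\sqrt{n/\log n})$ |
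| Budgeted | $\Omega(\sqrt{\log n})$ [2] | $\Omega(\sqrt n/\log n)$ | $2\sqrt n$ |

Theorems 1 and 2 also give the dependence on the target, the budget and the number of oracle calls. The main tool for the lower bounds is a masking lemma. It shows that, after a tiny random perturbation of a mixture, exact inference can be simulated by reading polynomially many mixture weights.

## 2 Formulation

**Notations.** Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. A subscript $\gamma$ allows the constants to depend on $\gamma$. For a measure $\xi$ on a finite set, $\xi(f)=\sum_\omega\xi(\omega)f(\omega)$. We take $n$ larger than a universal constant.

**Cost-effective active search.** A label vector $y\in\{0,1\}^n$ is drawn from a prior $P$. Every vector in the support of $P$ has at least $T$ positives. A policy labels points one at a time, and its cost is the number of labels it uses to find $T$ positives.

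Let $\pi^*$ be a deterministic policy of minimum expected cost, extended arbitrarily to histories of probability zero. Write $c^*(y)$ for its cost and $\mathrm{OPT}=\mathbb E\,c^*(y)$.

**Inference oracle.** Given a point $x$ and a partial assignment $D$ of labels, the oracle returns the exact real number $P(y_x=1\mid D)$. If $P(D)=0$, it returns an error symbol. The assignment $D$ may have any size and need not be related to the labels observed.

A *$Q$-policy* knows $n$ and $T$ and accesses $P$ only through at most $Q$ oracle calls. It may be randomized, and its other computation is unrestricted. The optimal approximation ratio is

$$\rho(n,T,Q)=\inf_{Q\text{-policies}}\ \sup_P\ \frac{\mathbb E[\text{cost}]}{\mathrm{OPT}}.$$

Every cost lies between $T$ and $n$, so $1\le\rho\le n/T$. We always assume $Q\ge n^2$. This suffices to run the *greedy* policy, which labels a point with the largest posterior probability of being positive.

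**Budgeted active search.** Let $F_B$ be the number of positives among the first $B$ points labeled, and let $\mathrm{OPT}_B$ be the maximum of $\mathbb EF_B$ over all policies. Define

$$\rho_{\rm bud}(n,B,Q)=\inf_{Q\text{-policies}}\ \sup_P\ \frac{\mathrm{OPT}_B}{\mathbb EF_B}.$$

Here the policy knows $B$, and $P$ ranges over all priors with $\mathrm{OPT}_B>0$.

## 3 Explore-then-Plan and a Generic Cost Bound

Our policies rest on one observation. Whatever has been labeled so far, the next few positives can be found for about the price of one run of $\pi^*$.

**Lemma 1.** *Let $D$ be a history of positive probability that contains at most $T-u$ positives, where $1\le u\le d$.*

1. *Started from $D$, greedy finds one more positive with at most $4\,\mathbb E[c^*(y)\mid D]$ labels in expectation.*
2. *A procedure with at most $n^{d+7}$ oracle calls finds $u$ more positives with at most $2\,\mathbb E[c^*(y)\mid D]$ labels in expectation.*

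Part 1 shows that greedy has ratio at most $\min\{4T,n/T\}\le2\sqrt n$. When many positives are missing and no point is promising, uniform exploration does better.

> **Algorithm 1: Explore-then-Plan**
>
> **Input:** threshold $p\in(0,1)$, switching point $t\ge1$, depth $d\ge1$.
>
> 1. While more than $t$ positives are missing, label the greedy point if its posterior probability is at least $p$. Otherwise label a uniformly random unlabeled point.
> 2. Find the remaining positives in groups of $d$, the last group possibly smaller. Use greedy if $d=1$, and Lemma 1(2) otherwise.

For $d=1$ the algorithm runs in polynomial time and makes at most $n^2$ calls. In general it makes at most $n^{d+8}$ calls.

**Lemma 2.** *For every prior, Algorithm 1 satisfies*

$$\frac{\mathbb E[\text{cost}]}{\mathrm{OPT}}\le\frac1p+\frac{n}{t\log(1/p)}+4\left\lceil\frac td\right\rceil.$$

*If $t=T$, the first two terms can be dropped.*

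Taking $d=1$, $p=n^{-1/4}$ and $t=\lceil\sqrt{n/\log n}\,\rceil$ gives ratio $O(\sqrt{n/\log n})$ in polynomial time.

**Remark 1.** Greedy alone does not achieve this. Take $T$ blocks of $T$ points, each with one uniformly placed positive. Add $2T$ clumps of $T$ points, of which one uniformly chosen clump is entirely positive and the rest are negative. Make all choices independent. Greedy stays in the blocks and pays $T(T+1)/2$, whereas $\mathrm{OPT}\le3T$ and $n=3T^2$.

## 4 Hiding a Cheap Policy from an Exact Oracle

As in [2], a small secret set of points will encode the location of many positives. Two obstacles stand between this idea and a $\sqrt n$ bound. An exact oracle can expose the secret set through tiny correlations. Also, a policy that hits a few hidden positives by chance may infer the others. We address these in turn.

### 4.1 Masking exact inference

**Lemma 3.** *Let $|\Omega|\le2^n$, let $\mathcal F$ be a family of at most $3^n$ real functions on $\Omega$, and let $R,\Delta$ be positive integers. There are a random positive measure $\eta$ with $\eta(\Omega)\le n^{-2}$ and a randomized simulator with the following property.*

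*Take any $\xi:\Omega\to[0,\Delta/|\Omega|]$ and any algorithm that adaptively asks for at most $R$ exact values $(\xi+\eta)(f)$ with $f\in\mathcal F$. Seeing only the queries, the simulator answers them by reading at most $400\Delta^2R^5n^{16}$ entries of $\xi$. The real and simulated transcripts are within $n^{-2}$ in total variation.*

The proof combines an $\varepsilon$-net argument [10] with heavy-tailed weights, in the spirit of $\ell_1$ subspace embeddings [11]. It also orthogonalizes adaptive queries against Gaussian noise, as in [12].

### 4.2 A chain of hidden positives

**Lemma 4.** *Let $T\le n/10$ and $\lambda=12\lceil\log_2n\rceil$. There are distributions $W_\kappa$, indexed by keys $\kappa\in\{0,1\}^\lambda$, on the labels of $2\lfloor n/4\rfloor$ points such that:*

1. *A policy that knows $\kappa$ always finds $u$ positives within $2u$ labels, for every $u\le T$.*
2. *If $\kappa$ is uniform, every policy that knows the family but not $\kappa$ satisfies $\mathbb E\min\{F_B,T\}\lesssim TB\log n/n$.*

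The positives come in stages of doubling size, and the labels of each stage supply fresh randomness that locates the next. The analysis is a hybrid argument of the kind used for extractor-based generators [14].

### 4.3 A generic lower bound

**Definition 1.** A code $\mathcal C\subseteq[q]^N$ has *agreement* $\theta$ if distinct words agree in at most $\theta N$ coordinates. It is *$(k,\sigma)$-spread* if any prescribed values on $k$ coordinates are matched by at most a fraction $\sigma$ of its words.

**Proposition 1.** *Let $\mathcal C\subseteq[q]^N$ have $M$ words and agreement $\theta$, and let it be $(k,\sigma)$-spread. Put $m=Q^{30}$. Suppose that*

$$Nq\le n/2,\qquad \theta^d\le m^{-3},\qquad T\le n/10,\qquad 1\le k\le B\le n.$$

*For every $Q$-policy there is a prior, supported on vectors with at least $T$ positives, such that:*

1. *With probability at least $1-n^{-2}$, a policy that knows the prior finds $u$ positives within $dq+2u$ labels for every $u\le T$.*
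2. *For a universal constant $C$, the given $Q$-policy satisfies*

$$\mathbb E\min\{F_B,T\}\le k+T\left[\frac{CB\log n}{n}+\left(\frac{eB}{k}\right)^k\max\left\{\sigma,\frac mM\right\}\right].\tag{1}$$

## 5 Bounding the Approximation Ratio

### 5.1 Cost-effective search

**Theorem 1.** *Let $Q\ge n^2$ and fix $\gamma\in(0,1/2)$.*

*(a) For every $T\in[n]$,*

$$\min\left\{\frac{T}{\log Q},\frac{n}{T\log n}\right\}\lesssim\rho(n,T,Q)\lesssim\min\left\{1+\frac{T\log n}{\log Q},\frac nT\right\}.$$

*(b) If $T\le n^{1/2-\gamma}$, then*

$$\rho(n,T,Q)\asymp_\gamma1+\frac{T\log n}{\log Q}.$$

*(c) If $\log Q\le n^{1-\gamma}$, then*

$$\sqrt{\frac{n}{\log n\,\log Q}}\lesssim\max_T\rho(n,T,Q)\lesssim_\gamma\sqrt{\frac{n}{\log Q}}.$$

For polynomial $Q$, the worst-case ratio of greedy is therefore optimal up to a factor $O(\log n)$ for every $T$. In the range of part (b) it is optimal up to a constant. Part (c) shows that even $\exp(n^\epsilon)$ calls, for $0<\epsilon<1$, only reduce the ratio to $n^{(1-\epsilon)/2+o(1)}$.

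### 5.2 Budgeted search

**Theorem 2.** *For $Q\ge n^2$ and every $B\in[n]$,*

$$\min\left\{\frac{B}{\log Q},\frac{n}{B\log n}\right\}\lesssim\rho_{\rm bud}(n,B,Q)\lesssim\min\left\{1+\frac{B\log n}{\log Q},\frac nB\right\}.$$

*Greedy has ratio at most $2\min\{B,n/B\}$.*

For polynomial $Q$, taking $B=\lfloor\sqrt n\rfloor$ gives the lower bound $\Omega(\sqrt n/\log n)$.

## 6 Discussion

Both versions of active search have approximation ratio $n^{1/2+o(1)}$ for efficient policies, and greedy attains this exponent. A polynomial worst-case advantage for an efficient nonmyopic policy must therefore rely on structure in the prior.

Three questions remain. First, Theorem 1(c) leaves a gap of $\sqrt{\log n}$. Second, for $d>1$ our upper bounds control oracle calls but not running time, and we do not know whether time $n^{O(d)}$ suffices. Third, our hard priors have exponentially long descriptions, and it would be useful to have comparable hardness for succinct models with efficient exact inference.

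## A Proof of Lemma 1

All probabilities are conditional on $D$.

**Part 1.** We compare greedy with a single branch of the optimal tree, a device also used in [9]. Let $y'$ be the indicator vector of the positives in $D$. It has fewer than $T$ ones, so running $\pi^*$ on $y'$ lists the whole pool in an order that depends only on $D$.

Every $y$ consistent with $D$ satisfies $y\ge y'$. The runs on $y$ and $y'$ therefore agree until they reach a positive of $y$ outside $D$. This happens by step $c^*(y)$, since by then the run on $y$ has found $T$ positives. Let $s_k$ be the probability that the first $k$ points of the list contain no new positive. Then $\sum_{k\ge0}s_k\le\mathbb E\,c^*(y)$.

The rest is the argument of [4]. Let $r_i$ be the probability that the first $i$ greedy labels are all negative. With probability at least $r_i-s_k$, they are all negative and one of the first $k$ listed points is a new positive. The greedy choice thus gives

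$$r_i-r_{i+1}\ge\frac{r_i-s_k}{k}\qquad(k\ge1).\tag{2}$$

For $v\in(0,1]$, let $k(v)$ be the least $k$ with $s_k\le v/2$. If $v\in(r_{i+1},r_i]$, then (2) gives $r_i\le2k(v)(r_i-r_{i+1})$. The sequence $r_i$ strictly decreases until it reaches zero, so the expected number of labels is

$$\sum_ir_i\le\int_0^12k(v)\,dv=2\sum_{k\ge0}\min\{1,2s_k\}\le4\,\mathbb E\,c^*(y).$$

**Part 2.** Let $\Pi$ be the class of deterministic policies that stop at the $u$-th new positive. Such a policy assigns a point to each answer string of length less than $n$ with fewer than $u$ ones. Appending a one maps these strings injectively to nonempty subsets of $[n]$ of size at most $d$. So there are at most $n^d$ strings, and $\log|\Pi|\le n^d\log n$.

Draw $n^{d+6}$ independent posterior samples, using at most $n$ calls for each. Run the policy in $\Pi$ with the least average cost on these samples. Costs lie in $[0,n]$, so by Hoeffding's maximal inequality the expected excess over the best policy in $\Pi$ is at most

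$$n\sqrt{\frac{\log|\Pi|}{2n^{d+6}}}\le\frac1{2n}.\tag{3}$$

One member of $\Pi$ simulates $\pi^*$, reuses the labels in $D$, and stops at the $u$-th new positive. It costs at most $c^*(y)$. Since $c^*(y)\ge1$, the claim follows. ∎

## B Proof of Lemma 2

In the first phase, each greedy step succeeds with probability at least $p$, and there are at most $T$ successes. The expected number of these steps is at most $T/p\le\mathrm{OPT}/p$.

For the uniform steps we use the entropy argument of [7, 8]. Our target $Z$ is the set of $T$ positives that $\pi^*$ finds on $y$. The answer strings of $\pi^*$ form a prefix-free code and determine $Z$. Hence $H(Z)\le\mathrm{OPT}\cdot\log2\le\mathrm{OPT}$.

Fix a history $D$ at which a uniform step is taken. If $x\in Z$ then $y_x=1$. Writing mutual information as an average of KL divergences, every unlabeled $x$ satisfies

$$I(Z;y_x\mid D)\ge P(x\in Z\mid D)\log\frac1{P(y_x=1\mid D)}\ge P(x\in Z\mid D)\log\frac1p.$$

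More than $t$ points of $Z$ are unlabeled. Averaging over $x$, the step gains information at least $(t/n)\log(1/p)$ about $Z$. By the chain rule, the expected total gain is at most $H(Z)$. So the expected number of uniform steps is at most $n\,\mathrm{OPT}/(t\log(1/p))$.

The second phase has at most $\lceil t/d\rceil$ groups. By Lemma 1 and the tower property, each costs at most $4\,\mathrm{OPT}$ in expectation. If $t=T$, the first phase is empty. ∎

## C Proof of Lemma 3

**An ordering of $\Omega$.** Call a function *admissible* if it is a linear combination of at most $R$ members of $\mathcal F$. Let $\mathcal E$ be the family of nonempty sets $\{f\ge v\}$ with $f$ admissible and $v$ real.

For a fixed $R$-tuple from $\mathcal F$, these sets are traces of halfspaces in $\mathbb R^R$, which have VC dimension $R+1$. Sauer's lemma gives

$$|\mathcal E|\le3^{nR}(|\Omega|+1)^{R+1}<e^{4Rn}.$$

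In a uniformly random ordering, a set $E$ misses the first $\lceil4Rn|\Omega|/|E|\rceil$ elements with probability at most $e^{-4Rn}$. We can therefore fix an ordering $\omega_1,\omega_2,\dots$ in which every $E\in\mathcal E$ contains some $\omega_i$ with $i\le5Rn|\Omega|/|E|$.

Let $f$ be admissible with $|f(\omega_i)|\le i$ for all $i$, and let $v$ be its $\ell$-th largest value. The set $\{f\ge v\}$ has at least $\ell$ elements, so $v\le5Rn|\Omega|/\ell$. Summing over $\ell$, for both $f$ and $-f$, gives

$$\|f\|_1:=\sum_\omega|f(\omega)|\le10Rn|\Omega|(1+\log|\Omega|)\le10Rn^2|\Omega|.\tag{4}$$

**The perturbation.** Let $\varepsilon=1/(2n^4)$ and let the $\zeta_i$ be independent standard Gaussians. Put

$$\tilde\eta(\omega_i)=\frac{\varepsilon(n+\zeta_i)}{i},\qquad\bar\eta=\mathbb E\tilde\eta.$$

Let $\eta$ be $\tilde\eta$ conditioned on $\max_i|\zeta_i|<n$. Then $\eta>0$ and $\eta(\Omega)\le2n^2\varepsilon=n^{-2}$. The conditioning changes the law by at most $2^{n+1}e^{-n^2/2}\le n^{-2}/2$ in total variation. It remains to simulate $\xi+\tilde\eta$ within $n^{-2}/2$.

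**Orthogonalization.** Define the inner product

$$\langle f,f'\rangle=\varepsilon^2\sum_i\frac{f(\omega_i)f'(\omega_i)}{i^2}.$$

Apply Gram–Schmidt to the queries as they arrive. A query in the span of the earlier ones is answered by linearity. Any other query is equivalent to asking for $(\xi+\tilde\eta)(\phi)$, where $\phi$ is an admissible unit vector orthogonal to the earlier queries.

The function $\phi$ is determined by the past answers and the algorithm's coins. Given these, the component of $\zeta$ orthogonal to the directions already observed is still standard Gaussian. So the answer has conditional law

$$\mathcal N\big(\xi(\phi)+\bar\eta(\phi),\,1\big).$$

A unit vector satisfies $|\phi(\omega_i)|\le i/\varepsilon$, so (4) gives $\|\phi\|_1\le20Rn^6|\Omega|$.

**The simulator.** Draw $\omega$ with probability $|\phi(\omega)|/\|\phi\|_1$ and read $\xi(\omega)$. The quantity $\|\phi\|_1\operatorname{sign}(\phi(\omega))\,\xi(\omega)$ has mean $\xi(\phi)$ and absolute value at most $\Lambda=20\Delta Rn^6$.

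Let $\hat\xi$ be the average of $s=(n^2R\Lambda)^2$ fresh copies, so that $\mathbb E|\hat\xi-\xi(\phi)|\le\Lambda/\sqrt s$. The simulator answers with a draw from $\mathcal N(\hat\xi+\bar\eta(\phi),1)$.

Unit-variance Gaussians with means $a$ and $b$ are within $|a-b|/2$ in total variation. Coupling the answers one at a time gives total error at most $R\Lambda/(2\sqrt s)=n^{-2}/2$. The number of entries read is at most $Rs=400\Delta^2R^5n^{16}$. ∎

## D Proof of Lemma 4

**Construction.** Form $h=\lfloor n/4\rfloor$ cells, where cell $c$ consists of the points $(c,0)$ and $(c,1)$. Let $r\ge1$ be the least integer with $2^r\lambda\ge T$, and put $k_s=2^{s-1}$. Then $2^r\lambda\le\max\{2\lambda,2T\}\le h$ and $k_r\le T$.

Start with the seed $X_1=\kappa$. For $s=1,\dots,r$, do the following.

- Activate a set $A_s=G_s(X_s)$ of $2^s\lambda$ cells. The map $G_s$ is fixed below.
- Let $Y_s(c)$ be a fresh fair bit for $c\in A_s$, and let $Y_s(c)=\bot$ otherwise.
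- For each cell $c$ activated for the first time, make the point $(c,Y_s(c))$ positive. Append these bits to $X_s$, in the order of the cells, to form $X_{s+1}$.

All other points are negative. This defines $W_\kappa$.

A policy that knows $X_s$ labels both points of each newly activated cell. It finds one positive per cell and learns $X_{s+1}$. Since $|A_r|\ge T$, part 1 follows.

**Choice of the maps.** From now on $\kappa$ is uniform. Each value of $X_s$ has probability

$$2^{-\lambda-|A_1\cup\dots\cup A_{s-1}|}\le2^{-k_s\lambda}\le n^{-12k_s}.$$

Let $\nu_s$ be the law that $Y_s$ would have if $A_s$ were a uniform set of its size. A *cylinder* is an event that prescribes some of the symbols $Y_s(c)$.

Given $G_1,\dots,G_{s-1}$, choose the values of $G_s$ independently and uniformly. For a cylinder $E$ on the stages before $s$ and a cylinder $E'$ on stage $s$,

$$\Pr(E\cap E')=\sum_x\Pr(X_s=x,\,E)\,\Pr\big(E'\mid A_s=G_s(x)\big).$$

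As a function of $G_s$, this is a sum of independent terms with mean $\Pr(E)\nu_s(E')$. The squared ranges of the terms sum to at most $n^{-12k_s}$. By Hoeffding's inequality, the bound

$$\big|\Pr(E\cap E')-\Pr(E)\nu_s(E')\big|\le n^{1-6k_s}\tag{5}$$

fails with probability at most $2e^{-2n^2}$. There are at most $4^{hs}\le4^{n^2/4}$ pairs of cylinders. We fix $G_s$ so that (5) holds for all of them.

**Hybrids.** Put $\beta=4e\lambda B/h$. If $\beta>1/2$, part 2 is trivial, so assume $\beta\le1/2$. We may take the policy to be deterministic. We may also strengthen it so that it opens exactly $B$ distinct cells and sees all $r$ symbols of each.

Let $V_s$ count the symbols other than $\bot$ that it sees in stages $1,\dots,s$. Define

$$\psi=(T-V_r)_+\,\mathbf 1\{V_s<k_s\text{ for all }s\}.$$

Since $F_B\le V_r$, we have $\min\{F_B,T\}\le T-\psi$.

Let $\mathbb E_s$ denote expectation when the first $s$ stages follow the construction and each later stage $s'$ is drawn independently from $\nu_{s'}$. The true law is $\mathbb E_r$.

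To compare $\mathbb E_s$ with $\mathbb E_{s-1}$, fix the stages after $s$. The policy becomes a decision tree on the first $s$ stages. Its leaves are cylinders on which $\psi$ is constant. A leaf with $\psi\ne0$ is determined by the times, stages and values of fewer than $k_s$ symbols. There are at most $(2Br+1)^{k_s}\le n^{3k_s}$ such leaves. By (5),

$$|\mathbb E_s\psi-\mathbb E_{s-1}\psi|\le Tn^{1-3k_s}\le T/n^2.$$

**Independent stages.** Under $\mathbb E_0$ the cells are exchangeable, so the opened cells have the same law as $B$ fixed cells. Thus

$$\mathbb E_0V_s\le 2^{s+1}\lambda B/h=\beta k_s/e.$$

The stages are independent and each is sampled without replacement. Any set of activations therefore occurs with probability at most the product of their marginal probabilities. Hence

$$\Pr\nolimits_0(V_s\ge k_s)\le\mathbb E_0\binom{V_s}{k_s}\le\frac{(\mathbb E_0V_s)^{k_s}}{k_s!}\le\beta^{k_s}.$$

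These probabilities sum to at most $2\beta$, so $T-\mathbb E_0\psi\le\mathbb E_0V_r+2\beta T\le3\beta T$. Altogether,

$$\mathbb E\min\{F_B,T\}\le3\beta T+\frac{rT}{n^2}\lesssim\frac{TB\log n}{n}.\qquad∎$$

## E Proof of Proposition 1

**The random prior.** Let $\Omega=\mathcal C\times\{0,1\}^\lambda$. Since $M\le2^{Nq}\le2^{n/2}$, we have $|\Omega|\le2^n$. For $\omega=(a,\kappa)$, define a distribution $P_\omega$ on labels as follows.

- The *index part* has $N$ blocks of $q$ points. The only positive in block $i$ is point $a_i$.
- The *chain part* is drawn from $W_\kappa$.
- All remaining points are negative.

Let $S$ be a tuple of $d$ independent uniform coordinates in $[N]$, and let $g:[q]^d\to\{0,1\}^\lambda$ be a uniformly random function. Put

$$J(a)=g(a_S),\qquad\xi(a,\kappa)=\frac{\mathbf 1\{\kappa=J(a)\}}{M}.$$

Apply Lemma 3 with $R=2Q$, $\Delta=2^\lambda$ and the functions $f_D(\omega)=P_\omega(D)$, one for each of the $3^n$ partial assignments $D$. Draw the resulting $\eta$ independently of $(S,g)$. The prior is

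$$P=\frac1{1+\eta(\Omega)}\sum_\omega(\xi+\eta)(\omega)\,P_\omega.$$

Every vector in its support has at least $T$ positives. Each oracle answer is a ratio of two values $(\xi+\eta)(f_D)$.

**Part 1.** Fix any $(S,g,\eta)$. With probability at least $1-n^{-2}$, the labels come from the component $\xi$. In that case, labeling the blocks in $S$ reveals the key $g(a_S)$, and Lemma 4(1) applies.

**Part 2.** It suffices to prove (1) on average over $(S,g,\eta)$. Extend or truncate the policy so that, whatever answers it receives, it labels exactly $B$ points and makes at most $Q$ calls. We modify the experiment four times.

*Step 1.* Keep the oracle, but draw a uniform $a^*\in\mathcal C$ and take the labels from $P_{(a^*,J(a^*))}$. This changes the law by at most $n^{-2}$ in total variation. Now $\eta$ is independent of $J$ and the labels.

*Step 2.* Replace the oracle by the simulator. Lemma 3, applied for each fixed $J$ and label vector, bounds the change by $n^{-2}$. Reading an entry of $\xi$ takes one evaluation of $J$. Since $\Delta\le(2n)^{12}$ and $Q\ge n^2$, the number of evaluations, including the one at $a^*$, is at most

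$$1+400(2n)^{24}(2Q)^5n^{16}\le Q^{30}=m.$$

*Step 3.* Replace $J$ by a uniformly random function on $\mathcal C$. This is the standard argument for a random function of a universal hash [13]. The two experiments can be coupled to agree until distinct evaluated words $a,a'$ satisfy $a_S=a'_S$. In the new experiment the evaluated words are independent of $S$, and each pair collides with probability at most $\theta^d$. The change is at most $m^2\theta^d\le n^{-2}$.

*Step 4.* Generate the chain from an independent uniform key $\kappa^*$. Redefining $J(a^*)$ to be $\kappa^*$ recovers the experiment of Step 3. So the two runs agree unless the simulator evaluates $J$ at $a^*$.

In the final experiment, $a^*$, $J$ and the chain labels are independent. Call a run *bad* if it finds $k$ positives in the index part or the simulator evaluates $J$ at $a^*$.

Fix $J$, the chain labels and all coins, and stop the run at the $k$-th index positive. The result is a decision tree on the index labels. A leaf is determined by the times at which index positives are seen, so the number of leaves is at most

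$$\sum_{i\le k}\binom Bi\le(eB/k)^k.$$

A leaf with $k$ index positives is reached with probability at most $\sigma$. Along the path to any other leaf, a fixed set of at most $m$ words is evaluated, and $a^*$ lies in that set with probability at most $m/M$. Hence

$$\Pr(\text{bad})\le(eB/k)^k\max\{\sigma,m/M\}.$$

Next fix $J$, $a^*$ and all coins. The run is then a policy on the chain part that does not know the key. By Lemma 4(2), the number $F'$ of chain positives it finds satisfies $\mathbb E\min\{F',T\}\lesssim TB\log n/n$.

Under the coupling of Step 4, the run of Step 3 satisfies

$$\min\{F_B,T\}\le T\,\mathbf 1\{\text{bad}\}+k+\min\{F',T\}.$$

Steps 1–3 change the expectation by at most $3T/n^2$, which is absorbed into $C$. This proves (1). ∎

## F Proofs of Theorems 1 and 2

### F.1 Upper bounds

Let $d=\max\{1,\lfloor\log Q/\log n\rfloor-8\}$. Then $d\asymp\log Q/\log n$, and Algorithm 1 makes at most $Q$ calls.

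**Theorem 1.** Lemma 2 with $t=T$, together with $\rho\le n/T$, gives (a) and (b). For (c), take $p=n^{-\gamma/2}$ and $t=\lceil\sqrt{nd/\log n}\,\rceil$. Since $\log Q\le n^{1-\gamma}$, Lemma 2 gives

$$\rho\lesssim_\gamma n^{\gamma/2}+\sqrt{\frac{n}{d\log n}}\lesssim\sqrt{\frac n{\log Q}}.$$

**Theorem 2.** Until its first positive, an optimal budgeted policy follows a fixed list of $B$ points. Let $s_B$ be the probability that they are all negative, so that $\mathrm{OPT}_B\le B(1-s_B)$. Inequality (2) holds for this list with $k=B$. Iterating it gives $r_B-s_B\le(1-s_B)/e$. Greedy therefore satisfies

$$\mathbb EF_B\ge1-r_B\ge(1-1/e)\,\mathrm{OPT}_B/B.$$

Each greedy step also succeeds with probability at least $1/n$ times the expected number of unlabeled positives. Thus $\mathbb EF_B\ge(B/n)(\mathbb E\|y\|_1-\mathbb EF_B)$, and

$$\mathrm{OPT}_B\le\mathbb E\|y\|_1\le(2n/B)\,\mathbb EF_B.$$

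For the dependence on $Q$, suppose $d>1$ and condition the prior on $y\ne0$. This multiplies all expected rewards by the same factor. The conditioned prior can be sampled by first computing the law of the first positive coordinate, which takes $n$ calls.

Put $u=\min\{d,B\}$. Use the procedure of Lemma 1(2) to maximize the sample average of $\min\{F_B,u\}$. The optimal expected value of this objective is at least $\max\{1/n,\ (u/B)\,\mathrm{OPT}_B\}$. By (3), the procedure obtains at least half of it. The ratio is at most $2B/u\lesssim1+B\log n/\log Q$.

### F.2 Lower bounds

Recall that $m=Q^{30}$. All ratios are at least one, so we may discard any parameter range in which the claimed bound is $O(1)$.

Suppose Proposition 1 applies with $k=\lfloor T/2\rfloor$ and the bracket in (1) is at most $1/4$. Markov's inequality gives $\Pr(F_B\ge T)\le3/4$, so the expected cost is at least $B/4$. Also $\mathrm{OPT}\le dq+2T+1$. Therefore

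$$\rho(n,T,Q)\gtrsim\frac{B}{dq+T}.\tag{6}$$

**A Gilbert–Varshamov code.** Choose words of $[q]^{2k}$ greedily so that any two agree in fewer than $k$ coordinates. Each choice excludes at most $\binom{2k}{k}q^k$ words, so $M\ge(q/4)^k$. The code has agreement $1/2$ and is $(k,1/M)$-spread.

Take $d=\lceil3\log_2m\rceil\asymp\log Q$. If $d\le k\le B\le kq/22$, then

$$\left(\frac{eB}k\right)^k\frac mM\le m\left(\frac{4e}{22}\right)^k\le m2^{-k}\le m^{-2}.\tag{7}$$

**Theorem 1(a) and (c).** Use this code with

$$k=\lfloor T/2\rfloor,\qquad q=\left\lfloor\frac{cn}{T\log n}\right\rfloor,\qquad B=k\lfloor q/22\rfloor,$$

where $c$ is a small universal constant. We may assume $k\ge d$ and $q\ge22$. The hypotheses of Proposition 1 then hold, and by (7) the bracket in (1) is at most $Cc+m^{-2}\le1/4$. Now (6) gives

$$\rho\gtrsim\frac{Tq}{dq+T}\gtrsim\min\{T/d,\,q\}.$$

This proves (a). Taking $T=\lfloor\sqrt{n\log Q/\log n}\rfloor$ proves (c).

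**Theorem 1(b).** We may take $n$ large in terms of $\gamma$. By Bertrand's postulate there is a prime $q$ between $\sqrt n/(2\log n)$ and $\sqrt n/\log n$. Let $k=\lfloor T/2\rfloor$, and let $\mathcal C$ be the Reed–Solomon code of polynomials of degree less than $2k$, evaluated on all of $\mathbb F_q$.

This code has $N=q$ and $M=q^{2k}$. It is $(k,q^{-k})$-spread and has agreement $\theta=T/q\le n^{-\gamma/2}$. Put

$$d=\left\lceil\frac{6\log m}{\gamma\log n}\right\rceil\asymp_\gamma\frac{\log Q}{\log n},\qquad B=k\lfloor q/6\rfloor.$$

Then $\theta^d\le m^{-3}$. We may assume $k\ge\max\{d,5\}$. It follows that $q^k\ge\theta^{-d}\ge m$, so $m/M\le q^{-k}$. The bracket in (1) is at most $Cn^{-\gamma}+2^{-k}\le1/4$. Since $T\le q$, inequality (6) gives $\rho\gtrsim T/d$.

**Theorem 2.** Use the Gilbert–Varshamov code with

$$d=\lceil3\log_2m\rceil,\qquad T=B,\qquad k=88d,\qquad q=\lfloor B/(2d)\rfloor.$$

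We may assume $k\le B\le n/200$. Then $q\ge B/(4d)$, so $B\le kq/22$. Also $Nq\le88B\le n/2$.

Since $dq\le B/2$, Proposition 1(1) gives $\mathrm{OPT}_B\gtrsim B$. By (1) and (7), the given policy satisfies $\mathbb EF_B\lesssim d+B^2\log n/n$. Hence

$$\rho_{\rm bud}(n,B,Q)\gtrsim\min\left\{\frac B{\log Q},\frac n{B\log n}\right\}.\qquad∎$$
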